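# Hölder regularity of the stress in scalar quasistatic friction, in every dimension and uniformly in the viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the implicit sweeping process that describes a homogeneous Kelvin–Voigt body with scalar displacement and Tresca friction, together with its elastic limit. We work in any dimension, near a flat part of the contact surface on which the friction bound is positive. The loads are Lipschitz in time, and the data are Lipschitz in space near this part. We prove that the stress has modulus of continuity $r^{1/2}|\log r|^m$ up to the contact surface, uniformly as the viscosity tends to zero. The loading need not be monotone or proportional. Near a given point one may take for $m$ the number of passages of the traction from one friction threshold to the other, and we show that this number is finite. The exponent $1/2$ is optimal. The proof uses convex functionals that measure Hölder continuity and are not increased by slip of one sign. They are controlled by a new gradient estimate for subsolutions of the thin obstacle problem.

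**Keywords** Sweeping process, quasistatic frictional contact, Tresca friction, thin obstacle problem, vanishing viscosity, optimal regularity.

**AMS subject classifications** 49J40, 35B65, 35R35, 74M10, 74M15.

## 1. Introduction

Moreau's sweeping process [11] is the inclusion $-\dot u\in \mathrm N_{C(t)}(u)$, in which a point of a Hilbert space is dragged by a moving closed convex set. Adly and Haddad [1] proved existence and uniqueness for the implicit version $-\dot u\in \mathrm N_{C(t)}(A\dot u+Bu)$, and recognized in it the antiplane friction problem for a viscoelastic body [6, 14]. Their solution lies in the energy space. This does not tell us whether the stress is continuous, whether zones of opposite slip can meet, or whether repeated loading and unloading can build up a singularity.

We answer these questions for a homogeneous body with stiffness $1$ and constant viscosity $\eta\ge0$. Let $\Omega\subset\mathbb R^{d+1}$, $d\ge1$, be a bounded Lipschitz domain whose boundary is divided into parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Give $H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ the inner product $\int_\Omega\nabla u\cdot\nabla v$, and set
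$$J(v)=\int_{\Gamma_3}g|v|,\qquad \langle f(t),v\rangle=\int_\Omega f_0(t)v+\int_{\Gamma_2}f_2(t)v,\qquad C(t)=f(t)-\partial J(0).$$
The displacement solves
$$-\dot u(t)\in \mathrm N_{C(t)}\big(\eta\dot u(t)+u(t)\big)\quad\text{a.e. in }[0,T],\qquad u(0)=u_0.\tag{1.1}$$
With $z=u+\eta\dot u$, the stress is $\nabla z$. The traction $\sigma=-\partial_\nu z$ obeys Tresca's law $\sigma\in g\,\mathrm{Sign}(\dot u)$ on $\Gamma_3$, where $\mathrm{Sign}=\partial|\cdot|$. Antiplane shear is the case $d=1$. We fix a relatively open set $\gamma\subset\Gamma_3$ and make three assumptions.

$(\mathcal F_1)$ The set $\gamma$ is flat. If $d=1$, it may be any $C^\infty$ arc. The function $0\le g\in L^2(\Gamma_3)$ is positive and locally Lipschitz on $\gamma$.

$(\mathcal F_2)$ The loads $f_0$ and $f_2$ are Lipschitz in time with values in $L^2(\Omega)$ and $L^2(\Gamma_2)$. Moreover $f_0$ is Lipschitz in time with values in $W^{1,\infty}$ of a neighbourhood of $\gamma$ in $\Omega$.

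$(\mathcal F_3)$ We have $u_0\in C(0)$, and $\partial_\nu u_0$ is locally Lipschitz on $\gamma$.

Our aim is to prove that, near each compact subset of $\gamma$,
$$|\nabla z(t,X)-\nabla z(t,X')|\le C\,|X-X'|^{1/2}\Big(\log\frac{e}{|X-X'|}\Big)^m\qquad(|X-X'|\le1),\tag{1.2}$$
with $C$ and $m$ independent of $t\in[0,T]$ and of $\eta$ in a bounded interval $[0,\bar\eta]$. In particular $u(t)$ is $C^{1,\alpha}$ up to $\gamma$ for every $\alpha<1/2$. It is $C^{1,1/2}$ near every point where the traction does not visit both thresholds. The precise statement is Corollary 4.2.

Much is known for a single static problem. Its $H^2$ theory goes back to Brezis [4]. Athanasopoulos and Caffarelli [3] proved $C^{1,1/2}$ regularity for the thin obstacle problem in all dimensions. Allen, Lindgren and Petrosyan [2] showed that the two phases of the static friction problem are separated, which reduces it to the thin obstacle problem. Rüland and Shi [13] treated Hölder data and found a logarithmic loss at the exponent $1/2$. Each time step of (1.1) is a static problem whose obstacle is the previous displacement. However, iterating a static estimate multiplies the constant at every step, and gives nothing in the limit.

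For rate-independent evolutions, difference quotients give Sobolev regularity; see Knees [10]. Rindler, Schwarzacher and Süli [12] obtain Hölder gradients when the dissipation acts in the volume. There a bound on the friction force is enough, whereas a bounded boundary traction does not even give a bounded gradient. The closest result we know in the literature is due to Feldman, Kim and Požár [7]. They prove $C^{1,\alpha}$ regularity, $\alpha<1/2$, for the contact line of a star-shaped droplet with hysteresis. Their forcing is one scalar function with finitely many changes of monotonicity, so that finitely many static problems suffice. No such reduction is available for (1.1).

We estimate the traction by duality. We construct a class of test functions that can be carried backwards through any slip of one sign with no loss of constant. Proving Hölder bounds by evolving test functions is an idea we take from Kiselev and Nazarov [9]. Our test functions are subsolutions of a thin obstacle problem, and their sharp decay follows from a Bernstein-type argument. The angular derivative in that argument was suggested by mirror couplings of reflected Brownian motions [5].

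Section 2 contains these static tools. Section 3 proves the main theorem for the boundary form of (1.1). Section 4 applies it to the contact problem.

## 2. Notation and preliminaries

Points of $\mathbb R^{d+1}$ are written $X=(x,y)$, and $B_r(x)$ is a ball of $\mathbb R^d$, with $B_r=B_r(0)$. We fix a smooth radial function $k$ of integral one, positive in $B_1$ and zero elsewhere, and put $k_r=r^{-d}k(\cdot/r)$. For $0<r\le1$ let
$$\omega_{-1}(r)=r,\qquad \omega_m(r)=r^{1/2}\big(\log(e/r)\big)^m\quad(m\ge0).$$
A function $f$ has *modulus* $\omega$ if $|f(x)-f(x')|\le\omega(|x-x'|)$ whenever $|x-x'|\le1$.

Let $P_y(x)=c_d\,y(|x|^2+y^2)^{-(d+1)/2}$ be the Poisson kernel. Write $P_yf=P_y*f$, $G(x)=c_d|x|^{-d-1}$ and $\Lambda=(-\Delta_x)^{1/2}$. The bilinear form of $\Lambda$ on $H^{1/2}=H^{1/2}(\mathbb R^d)$ is
$$\mathcal E(f,\phi)=\tfrac12\iint(f(x)-f(\xi))(\phi(x)-\phi(\xi))\,G(x-\xi)\,dx\,d\xi .$$
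For $f\in H^1(\mathbb R^d)$ we have $\Lambda f=\lim_{y\downarrow0}(f-P_yf)/y$, in $L^2$ and at every common Lebesgue point of $f$ and $\Lambda f$. Hence $\Lambda f^+\le \mathbf 1_{\{f>0\}}\Lambda f$ a.e. (Kato's inequality). At such Lebesgue points we also have
$$\Lambda f(x)=-\int f(\xi)G(x-\xi)\,d\xi\qquad\text{if } f\ge0\text{ and }f(x)=0.\tag{2.1}$$
Testing with $(f-a)^+$ gives the *maximum principle*: if $f\in H^1$, $a\ge0$ and $\Lambda f\le0$ a.e. on $\{f>a\}$, then $f\le a$.

We use two more classical facts. The commutator $[\Lambda,\chi]$ is bounded on $L^2$ for $\chi\in C_c^\infty$. The Kelvin transform $f^*(x)=|x|^{1-d}f(x/|x|^2)$ is an involution of $\{f\in H^{1/2}:\int(1+G)|f|<\infty\}$ that preserves $\mathcal E$ and satisfies $\int Gf^*=c_d\int f$.

**Lemma 2.1.**

(i) *Let $0\le f\in H^{1/2}$, $A\ge0$ and $\Lambda f\le A$ in $B_R$. If $R'<R$, then $f\le P_yf+C(A+\|f\|_{L^2})\,y$ a.e. in $B_{R'}$ for $0<y\le1$.*

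(ii) *Let $f\in H^1$, let $\theta\in\mathrm{Sign}(f)$ be measurable, and let $0\le\Psi\in C_c^\infty(\mathbb R^{d+1})$ be even in $y$. Then*
$$-\int\theta\,\Lambda f\;\Psi(x,0)\,dx\le\iint_{y>0}|P_yf|\,\Delta\Psi .$$

(iii) *Let $0\le f\in H^{1/2}$, $A\ge0$ and $O$ be open. If $\mathcal E(f,\phi)\le A\int\phi$ for all $\phi\in H^{1/2}$ with compact support in $O$ and $0\le\phi\le f$, then $\Lambda f\le A$ in $O$.*

*Proof.* (i) We have $f-P_yf=\int_0^yP_s\Lambda f\,ds$. Split $P_s(x-\cdot)$ with a cutoff supported in $B_R$ and equal to one near $\overline B_{R'}$. The inner part contributes at most $A$. The outer part is bounded in $H^1$, so it contributes at most $C\|f\|_{L^2}$.

(ii) The function $|P_yf|$ is subharmonic. Test it with $\Psi\min(1,y/\varepsilon)$. Since $\Psi_y=O(y)$, we get
$$\frac1\varepsilon\int(|P_\varepsilon f|-|f|)\,\Psi(x,0)\,dx\le\iint_{y>0}|P_yf|\,\Delta\Psi+o(1).$$
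Now use $|P_\varepsilon f|-|f|\ge\theta(P_\varepsilon f-f)$.

(iii) Let $F_j(s)=\int_0^s\min(1,jt)\,dt$ and $0\le\psi\in C_c^\infty(O)$. By convexity, $\mathcal E(F_j(f),\psi)\le\mathcal E(f,\psi F_j'(f))\le A\int\psi$. Let $j\to\infty$. ∎

The next lemma is the source of the exponent $1/2$. It imposes no sign on $v_y$ outside the support of $W$.

**Lemma 2.2.** *Let $W\in C_c^\infty(\mathbb R^d)$ with $0\le W\le1$, let $0\le\mu\le1$, and put*
$$v=P_yW-\mu y,\qquad q=-v_y/y,\qquad V=v-yv_y .$$
*Assume that every zero of $W$ has infinite order, and that $v_y(\cdot,0)>0$ on $\operatorname{supp}W\cap\overline B_1$. Then $q^3V\le C(d)$ at all points $(0,y)$ with $0<y\le1$.*

*Proof.* We may assume $W\not\equiv0$. Put $p=|\nabla_xv|$. Differentiating the Poisson kernel gives
$$V(x,y)=(d+1)c_d\int\frac{y^3\,W(\xi)\,d\xi}{(|x-\xi|^2+y^2)^{(d+3)/2}}\ \ge\ c\,y^{-d}\int_{B_y(x)}W.\tag{2.2}$$
Thus $0<V\le C$. For $y\le1$ we also have $|q|\le Cy^{-2}$ and, by Cauchy–Schwarz, $p\le CV^{1/2}/y$.

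*(a) A gauge.* Call $N>0$ *admissible* for a triple $(p,q,V)$ with $V>0$ if
$$12q^3V\le N^4,\tag{R}$$
$$p\le\Theta_N(h):=\frac43Nh+\frac V{4h^2}-qh^2\quad\text{for all }h>0\text{ with }2qh\le N.\tag{T}$$
Both are equalities for $v=\frac23N\operatorname{Re}(x_1+iy)^{3/2}$, with $h=\operatorname{Re}(x_1+iy)^{1/2}$.

The derivative $\Theta_N'$ is strictly concave and tends to $-\infty$ at $0$. If $q\le0$, it is positive for large $h$. If $q>0$, then $\Theta_N'(N/2q)=(N^4-12q^3V)/(3N^3)$. So, under (R), the minimum of $\Theta_N$ over the range in (T) is attained at the first zero of $\Theta_N'$. This zero decreases as $N$ increases. Hence the minimum is strictly increasing in $N$. It is also continuous in $(N,q,V)$.

Let $\mathcal N(p,q,V)$ be the infimum of the admissible numbers. We obtain the following properties.

1. Every positive $N\ge\mathcal N$ is admissible, and $\mathcal N$ is upper semicontinuous.
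2. If $N=\mathcal N>0$, then either (R) is an equality, or (T) is an equality for some $h$ with $2qh<N$.
3. $\mathcal N$ is nondecreasing in $p$. For $q\le0$ it is nonincreasing in $V$, and it vanishes if $p^2\le-qV$.
4. $\mathcal N(p/t,tq,V/t^3)=\mathcal N(p,q,V)$ for $t>0$.

On the range in (T) we have $\Theta_N\ge\frac56Nh+V/(4h^2)\ge(N^2V)^{1/3}$. So $N$ is admissible if (R) holds and $p^3\le N^2V$. For our function $v$ this gives $\mathcal N\le Cy^{-3/2}$ when $y\le1$.

Put $\delta=1-|x|^2+12y$, and let $\tau$ be the supremum of $\delta^2\mathcal N$ over $\overline B_1\times(0,1]$. It suffices to prove $\tau\le C(d)$. Assume $\tau>0$.

*(b) The supremum is attained.* Constants in this part may depend on $W$. Suppose that a maximizing sequence $(x_j,y_j)$ tends to $(x_0,0)$.

If $W(x_0)>0$, then $q\to-\infty$, $V\to W(x_0)$ and $p$ stays bounded. Then $\mathcal N=0$ for large $j$, which is impossible.

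So $W(x_0)=0$. Set $(\tilde p,\tilde q,\tilde V)=(p/y,\,yq,\,V/y^3)$. Since $W$ vanishes to infinite order at $x_0$, the Taylor series of $v$ at $(x_0,0)$ is odd in $y$. Therefore
$$(\tilde p,\tilde q,\tilde V)(x_0,y)=(p_0,q_0,V_0)+O(y^2),\tag{2.3}$$
where $p_0=|\nabla_xv_y(x_0,0)|$, $q_0=-v_y(x_0,0)$ and $V_0=(d+1)c_d\int W(\xi)|x_0-\xi|^{-d-3}d\xi>0$. Let $N_0=\mathcal N(p_0,q_0,V_0)$.

Since $W\ge0$, we have $|\nabla W|^2\le CW$. Comparing $W$ with its quadratic Taylor polynomial gives $W(x)\le Cy^{-d}\int_{B_y(x)}W+Cy^3$. By (2.2), along the sequence,
$$\tilde p\le p_0+o(1)(1+\tilde V)^{1/2},\qquad \tilde q\to q_0 .$$
If $x_0\notin\operatorname{supp}W$, then $\tilde V\to V_0$. If $x_0\in\operatorname{supp}W$, then $q_0<0$, and $\liminf\tilde V\ge V_0$ by Fatou's lemma. In the latter case $\mathcal N$ eventually vanishes along any subsequence with $\tilde V\to\infty$. In both cases, properties 1, 3 and 4 give $\tau\le\delta(x_0,0)^2N_0$. In particular $N_0>0$ and $\delta(x_0,0)>0$.

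By property 2 and (2.3), the number $N_0-Cy^2$ is not admissible at $(x_0,y)$ if $C$ is large and $y$ is small. Since $\delta(x_0,y)$ increases linearly in $y$, we get $\delta^2\mathcal N>\tau$ at $(x_0,y)$ for small $y$. This contradiction shows that $\tau$ is attained at a point $X_0$ with $y>0$.

*(c) Reduction to an interior point.* Fix a small $\varepsilon=\varepsilon(d)<1/2$. If $12y\ge\varepsilon\delta$ at $X_0$, the bound $\mathcal N\le Cy^{-2}$ gives $\tau\le C(d)$. We show that the opposite case is impossible.

In that case $X_0$ is an interior point. The function $N=\tau\delta^{-2}$ is admissible everywhere and equals $\mathcal N$ at $X_0$. At $X_0$, the function $\ell=\log N$ satisfies
$$\ell_y<0,\qquad|\nabla_x\ell|\le\frac{|\ell_y|}6,\qquad|\nabla\ell|^2+|\Delta\ell|\le C(d)\,\varepsilon\,\frac{|\ell_y|}y.\tag{2.4}$$
We exclude the two alternatives of property 2.

*(d) Equality in (T) with $2qh<N$.* Choose a unit vector $e\in\mathbb R^d$ with $v_e=p$ at $X_0$. Write $x\cdot e-b+iy=\varrho\exp(i\vartheta)$, and now let $h$ denote the harmonic function $\varrho^{1/2}\cos(\vartheta/2)$. Choose the constant $b$ so that $h(X_0)$ is the value giving equality. Near $X_0$,
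$$\mathcal T:=\frac1h\Big(v_e+qh^2-\frac V{4h^2}\Big)\le\frac43N,$$
with equality at $X_0$. The identities $x\cdot e-b=h^2-y^2/(4h^2)$ and $\tan(\vartheta/2)=y/(2h^2)$ give
$$yh\,\mathcal T=-\mathcal Av,\qquad \mathcal A=\partial_\vartheta+\tfrac12\tan(\vartheta/2).$$
One checks that $\partial_\vartheta^2\mathcal A=\mathcal A\partial_\vartheta^2+\frac12\cos^{-2}(\vartheta/2)\,\mathcal A$. Hence $Y=yh\mathcal T$ solves $\Delta Y=Y/(2\varrho h^2)$. The function $yh$ solves the same equation, because $h_y=y/(4\varrho h)$. Therefore
$$\mathcal L\mathcal T=0,\qquad\mathcal L=\Delta+2\nabla\log(yh)\cdot\nabla .$$
Since $h_y\ge0$ and $2|\nabla_xh|/h=1/\varrho\le1/y$, (2.4) yields
$$\frac{\mathcal LN}N\le\Big(C\varepsilon+\frac16-2\Big)\frac{|\ell_y|}y<0 .$$
So $\mathcal L(\mathcal T-\frac43N)>0$ at a local maximum, a contradiction.

*(e) Equality in (R).* Now $q>0$ at $X_0$. Taking $h=N/2q$ in (T) gives $p\le N^2/2q$, that is,
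$$p^2\le3qV.\tag{2.5}$$
The function $F=3\log q+\log V-4\ell$ has a local maximum at $X_0$. From $\Delta v=0$ we get
$$\Delta q=-\frac2yq_y,\qquad\Delta V=\frac2yV_y,\qquad\nabla V=(\nabla_xv,\,yq)+y^2\nabla q .$$
Put $Z=\nabla q/q$, $D=3V+y^2q$ and $a=y^2q/D\in(0,1)$. At $X_0$ the condition $\nabla F=0$ gives $\nabla V/V=4\nabla\ell-3Z$, hence
$$Z=Z^0+\tfrac43(1-a)\nabla\ell,\qquad Z^0=-(\nabla_xv,\,yq)/D .$$
The vertical component satisfies $yZ^0_y=-a$. By (2.5), the horizontal component satisfies $y^2|Z_x^0|^2\le a(1-a)$. We compute
$$\Delta F=-12|Z|^2-\frac{12}yZ_y+24Z\cdot\nabla\ell+\frac8y\ell_y-16|\nabla\ell|^2-4\Delta\ell,$$
and substitute the expression for $Z$. The terms without $\ell$ add up to $12(a-y^2|Z^0|^2)/y^2\ge0$. The terms linear in $\nabla\ell$ add up to
$$(32a^2-24a+8)\frac{|\ell_y|}y+(32a-8)\,Z_x^0\cdot\nabla_x\ell\ \ge\ \Big(\frac72-2\Big)\frac{|\ell_y|}y .$$
By (2.4), the remaining terms are at least $-C\varepsilon|\ell_y|/y$. So $\Delta F>0$ at $X_0$, again a contradiction. ∎

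**Lemma 2.3.** *Let $W\in L^1\cap H^{1/2}$ satisfy $0\le W\le A$ and $\int GW\le\mu\le A$. Assume that $\mathcal E(W,\phi)+\mu\int\phi\le0$ for all $\phi\in H^{1/2}$ supported in $B_3$ with $0\le\phi\le W$. Then $W(x)\le C(d)A|x|^{3/2}$ a.e.*

*Proof.* We may take $A=1$ and $\mu>0$. We first approximate $W$ by functions to which Lemma 2.2 applies. For $\beta>0$ and $0<\varepsilon<1$ let
$$W_1=\beta^{-1}\log(k_\varepsilon*e^{\beta W}).$$
This function is smooth, takes values in $[0,1]$ and tends to zero at infinity. Fix $x\in B_2$ and put $\psi=k_\varepsilon(x-\cdot)\,e^{-\beta W_1(x)}$. Then $\psi e^{\beta W}$ is a probability density, and Jensen's inequality gives
$$W_1(x+\xi)-W_1(x)\ge\int\psi e^{\beta W}\,\big(W(\cdot+\xi)-W\big).$$
Thus $\Lambda W_1(x)\le\mathcal E(W,\psi e^{\beta W})$. By Lemma 2.1(iii), $\mathcal E(W,\psi)\le0$. The hypothesis applies to a small multiple of $\psi(e^{\beta W}-1)$. It follows that
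$$\Lambda W_1\le-\mu(1-e^{-\beta W_1})\quad\text{in }B_2 .$$

Given $0<\mu'<\mu$ and $s>0$, take $\beta$ so large that $\mu(1-e^{-\beta s})>\mu'$. Set $W_2=(W_1-s)^+$ and $I=G*W_2$. The function $I$ is lower semicontinuous with values in $[0,\infty]$. On $\{W_1\ge s\}\cap B_2$, the function $W_1-s$ touches $W_2$ from below. Hence $I>\mu'$ everywhere on this set, and $\Lambda W_2<-\mu'$ a.e. on it. Where $W_1<s$ we have $\Lambda W_2=-I$. Consequently $\Lambda W_2<-\mu'$ a.e. in the open set $\{I>\mu'\}\cap B_2$, which contains $\operatorname{supp}W_2\cap B_2$.

For small $\varepsilon'$, the pair $W_3=k_{\varepsilon'}*W_2$, $\mu'$ therefore satisfies the hypotheses of Lemma 2.2. The zeros of $W_3$ have infinite order because $k>0$ in $B_1$. Moreover, the even extension of $(P_yW_3-\mu'y)^+$ is subharmonic in $B_1\times\mathbb R$, since it is subharmonic wherever it is positive.

Let successively $\varepsilon'\to0$, $\varepsilon\to0$, $s\to0$ and $\mu'\to\mu$. For $v=P_yW-\mu y$ we obtain $q^3V\le C$ on $\{0\}\times(0,1]$. The even extension of $v^+$ is subharmonic in $B_1\times\mathbb R$ as a distribution.

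Since $\int GW\le\mu$, we have $v(0,y)\le0$. On the axis this gives $V=v+y^2q\le y^2q$, so $V^4\le Cy^6$. By (2.2),
$$\int_{B_R}W\le CR^{d+3/2}\qquad\text{for all }R>0,$$
the case $R\ge1$ being trivial. For $|X|\le2R<1$ and $y>0$ we deduce
$$v(X)\le\int W(\xi)\big(P_y(x-\xi)-yG(\xi)\big)d\xi\le P_y(W\mathbf 1_{B_{4R}})(x)+CR^2\int_{|\xi|>4R}\frac{W(\xi)}{|\xi|^{d+2}}\,d\xi .$$
So the mean of $v^+$ over $\{|X|\le2R\}$ is at most $CR^{3/2}$. By subharmonicity, $v\le CR^{3/2}$ for $|X|\le R$, $y>0$. Let $y\to0$. ∎

We now define the test functions. Let $S_r=\{r\le|x|\le9r\}$, and let $A_0=A_0(d)$ be large. Denote by $\mathcal K_r$ the set of compactly supported $0\le K\in H^{1/2}$ such that $\int GK<\infty$, the mass $M=\int K$ is at least $1$, and
$$\mathcal E(K,\phi)+\int(M-A_0\mathbf 1_{S_r})\,G\phi\le0\qquad\text{for all }\phi\in H^{1/2},\ 0\le\phi\le K.\tag{2.6}$$
These classes correspond to one another under dilations that preserve mass. We fix $A_0$ so that $k_r(\cdot-a)\in\mathcal K_r$ whenever $2r\le|a|\le8r$.

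**Lemma 2.4.** *Every $K\in\mathcal K_r$ satisfies $\int K\le A_0$ and $K(x)\le C(d)\,r^{1/2}|x|^{-d-1/2}$ a.e.*

*Proof.* Taking $\phi=K$ gives $M\le A_0$. By scaling we may take $r=1/27$. The Kelvin transform $W=K^*$ satisfies $\int GW=c_dM$ and
$$\mathcal E(W,\phi)+c_d\int\big(M-A_0\mathbf 1_{\{3\le|x|\le27\}}\big)\phi\le0\qquad(0\le\phi\le W).$$
Take $\phi=W$ and write $W=(W-P_yW)+P_yW$. Then
$$\mathcal E(W,W)+\|W\|_{L^1}\le C\int_{B_{27}}W\le C\big(y\,\mathcal E(W,W)\big)^{1/2}+Cy^{-d}\|W\|_{L^1}.$$
A large $y$ bounds $\mathcal E(W,W)$ and $\|W\|_{L^1}$, and hence $\|W\|_{L^2}$. Parts (iii) and (i) of Lemma 2.1, applied in all unit balls, give $W\le C$. Lemma 2.3 with $\mu=c_dM$ then gives $W\le C|x|^{3/2}$, which is the bound on $K$. ∎

Let $R>9r$. For $\rho\in L^2(B_R)$ with an assigned value $\rho(0)$, define
$$\Phi(\rho)=\sup\Big\{\int K(x)\big(\rho(0)-\rho(x)\big)dx:\ K\in\mathcal K_r\cup\{0\},\ K=0\text{ outside }B_R\Big\}.$$
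This functional is nonnegative and sublinear. The last lemma says that solving an obstacle problem does not increase it.

**Lemma 2.5.** *Let $0\le w\in H^1$ vanish outside $B_R$, and let $0$ be a Lebesgue point of $w$ and $\Lambda w$. Suppose that $\rho\ge0$ and $\rho w=0$, both a.e. in $B_R$ and at $0$. Then $\Phi(\rho)\le\Phi(\rho-\Lambda w)$.*

*Proof.* If $\rho(0)=0$, then $\Phi(\rho)=0$. Otherwise $w(0)=0$, and $\int Gw=-\Lambda w(0)<\infty$ by (2.1).

Let $K\in\mathcal K_r$ vanish outside $B_R$ and have mass $M_0$. For $M\in[M_0,A_0]$, let $K_M$ minimize
$$\tfrac12\mathcal E(K',K')+\int(M-A_0\mathbf 1_{S_r})\,GK'$$
among all $0\le K'\in H^{1/2}$ with $K'\le K$ a.e. on $\{w=0\}$. All competitors vanish outside $B_R$, so the minimizer exists and is unique.

Comparison with $K_M-t\phi$ shows that $K_M$ satisfies (2.6) with the parameter $M$. Taking $\phi=K_M$ shows that $K_{A_0}=0$ and that $\int GK_M$ is bounded independently of $M$. The variational inequalities for two parameters then give
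$$\mathcal E(K_M-K_{M'},K_M-K_{M'})\le C|M-M'|.$$
Next, $\phi=(K-K_{M_0})^+$ is an allowed upward variation of $K_{M_0}$ and an allowed test function in (2.6) for $K$. Subtracting the two inequalities gives $\mathcal E(K-K_{M_0},\phi)\le0$. Hence $K_{M_0}\ge K$.

The continuous function $M\mapsto\int K_M-M$ is thus nonnegative at $M_0$ and negative at $A_0$. Choose a zero $M$ and put $\tilde K=K_M$. Then $\tilde K\in\mathcal K_r$. Since $M\ge M_0$, and $\tilde K\le K$ where $\rho>0$,
$$\int K\,(\rho(0)-\rho)\le\int\tilde K\,(\rho(0)-\rho).$$
Finally, $w$ is an allowed upward variation of $\tilde K$, so
$$0\le\mathcal E(\tilde K,w)+M\int Gw=\int\tilde K\,\big(\Lambda w-\Lambda w(0)\big).$$
Adding the last two inequalities gives $\int K(\rho(0)-\rho)\le\Phi(\rho-\Lambda w)$. ∎

## 3. Main result

On a flat contact surface, (1.1) takes the local form
$$\dot\Sigma=\varphi-\Lambda w,\qquad\sigma=\Sigma+\eta\dot\Sigma\in g\,\mathrm{Sign}(w),\qquad\Sigma(0)=\Sigma_0\qquad\text{in }B_2.\tag{3.1}$$
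Here $w$ is the slip velocity, $\sigma$ is the traction and $\Sigma$ is its elastic part. We consider a family $(w^\eta,\varphi^\eta,\sigma^\eta,\Sigma^\eta)$, $0<\eta\le\bar\eta$, which solves (3.1) at every $t\in[0,T]$ and satisfies the following conditions.

$(\mathcal H_1)$ The functions $g$ and $\Sigma_0$ are Lipschitz and independent of $\eta$, with $\inf g>0$ and $|\Sigma_0|\le g$.

$(\mathcal H_2)$ The norms $\|w^\eta(t)\|_{H^{1/2}(\mathbb R^d)}$ and $\|\varphi^\eta(t)\|_{W^{1,\infty}(B_2)}$ are bounded independently of $\eta$ and $t$.

$(\mathcal H_3)$ The map $(\eta,t)\mapsto w^\eta(t)\in L^2$ is continuous for $\eta>0$. The map $(\eta,t)\mapsto\sigma^\eta(t)\in\mathcal D'(B_2)$ has a continuous extension to $[0,\bar\eta]\times[0,T]$.

Since $\sigma^\eta-\Sigma^\eta=O(\eta)$ as a distribution, we set $\Sigma^0=\sigma^0$. The *number of reversals* at a point $x$ is the largest $m$ for which there are times $t_0<\dots<t_m$ at which $\sigma(\cdot,x)$ takes the two values $\pm g(x)$ alternately. It is zero if neither value is taken.

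**Theorem 3.1.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$.*

(a) *There are $R,C>0$ and an integer $m\ge0$ such that $\sigma^\eta(t)$ and $\Sigma^\eta(t)$ have modulus $C\omega_m$ on $B_R$ for all $\eta\in[0,\bar\eta]$ and $t\in[0,T]$. Moreover $\sigma$ is continuous in $(\eta,t,x)$ there.*

(b) *For each $\eta\in[0,\bar\eta]$, the number $m_\eta$ of reversals at $0$ is finite. On some ball around $0$, the functions $\sigma^\eta(t)$ and $\Sigma^\eta(t)$ have modulus $C_\eta\,\omega_{m_\eta}$ for all $t\in[0,T]$.*

*Proof.* The proof has seven steps. Unless stated otherwise $\eta>0$, and constants do not depend on $\eta$ or $t$. We omit the superscript $\eta$ and normalize $g(0)=1$.

**Step 1. Localization and averaging.** By (3.1), for $t\ge t_1$,
$$\Sigma(t)=e^{-(t-t_1)/\eta}\,\Sigma(t_1)+\frac1\eta\int_{t_1}^te^{-(t-s)/\eta}\sigma(s)\,ds.\tag{3.2}$$
So $|\Sigma|\le g$, $|\dot\Sigma|\le2g/\eta$ and $w\dot\Sigma\ge0$. In particular $\Lambda w$ is bounded in $B_2$ for fixed $\eta$, and $\chi w\in H^1$ for every $\chi\in C_c^\infty(B_2)$.

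Replacing $w$ by $\chi w$ and $\varphi$ by $\varphi-\Lambda((1-\chi)w)$ preserves all the hypotheses on a ball near which $\chi=1$. After one such replacement, Kato's inequality gives $\Lambda w^\pm\le C$, so $w$ is locally bounded by Lemma 2.1(i). After a second one, we may assume that (3.1) holds in $B_1$ and
$$w(t)\in H^1(\mathbb R^d),\qquad|w|\le C\ \text{ in }\mathbb R^d,\qquad\Lambda w^\pm\le C\ \text{ in }B_1.\tag{3.3}$$
Choose $\theta\in\mathrm{Sign}(w)\cap\mathrm{Sign}(\dot\Sigma)$. Then
$$|\dot\Sigma|\le C-\theta\Lambda w\quad\text{in }B_1.\tag{3.4}$$
By Lemma 2.1(ii), $\dot\Sigma$ and $\Lambda w$ are therefore bounded in $L^1(B_{1/2})$.

We shall use the following *averaging principle*. Let $\mathcal I$ be a supremum of affine functionals. If $\mathcal I(\sigma(t))\le\mathcal I(\Sigma(t))+\eta a$ for a.e. $t\ge t_1$, then
$$\mathcal I(\Sigma(t))\le\mathcal I(\Sigma(t_1))+a(t-t_1).\tag{3.5}$$
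Indeed, let $\psi$ solve $\psi+\eta\dot\psi=\mathcal I(\Sigma)+\eta a$ with $\psi(t_1)=\mathcal I(\Sigma(t_1))$. Formula (3.2) gives $\mathcal I(\Sigma)\le\psi$, and so $\dot\psi\le a$.

**Step 2. Summable oscillation.** Put $r_j=2^{-j}$ and $b_j(\eta,t)=\int k_{r_j}\sigma^\eta(t)$. Each $b_j$ is continuous on $[0,\bar\eta]\times[0,T]$. We claim that
$$\sum_{j\ge2}r_j^{-d}\int_{B_{r_j}}|\sigma-b_j|\le C.\tag{3.6}$$

Write $\delta_hf=f(\cdot+h)-f$ for $|h|<1/4$. Since $\mathrm{Sign}$ is monotone, there is a measurable $\theta$ that belongs to both $\mathrm{Sign}(\delta_hw)$ and $\mathrm{Sign}(\delta_h(\sigma/g))$. In $B_{1/2}$ we get
$$\frac g\eta\Big(\Big|\delta_h\frac\sigma g\Big|-\Big|\delta_h\frac\Sigma g\Big|\Big)\le\theta g\,\delta_h\frac{\dot\Sigma}g\le-\theta\Lambda\delta_hw+C|h|\big(1+|\dot\Sigma(\cdot+h)|\big).\tag{3.7}$$

For $0<\varepsilon<1/2$, let $U_\varepsilon=(|X|^2+\varepsilon^2)^{(1-d)/2}$ if $d\ge2$, and $U_\varepsilon=-\log(|X|^2+\varepsilon^2)$ if $d=1$. Let $\Psi$ be the product of $U_\varepsilon$ with a radial cutoff that is supported in $\{|X|<1/2\}$ and equals one on $\{|X|\le1/4\}$. Then $\Delta\Psi\le C$ and $\int\Psi(x,0)\,dx\le C$, uniformly in $\varepsilon$.

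Multiply (3.7) by $\Psi(x,0)$ and integrate. By Lemma 2.1(ii), the first term on the right contributes at most
$$C\iint_{|X|<1/2,\ y>0}|P_y\delta_hw|\le C|h|\,\|w\|_{H^{1/2}}.$$
The same lemma and (3.4) give $\int|\dot\Sigma(x+h)|\Psi(x,0)\,dx\le C$. So the functional $\mathcal I(f)=\int g\,|\delta_h(f/g)|\,\Psi(x,0)\,dx$ satisfies $\mathcal I(\sigma)\le\mathcal I(\Sigma)+C\eta|h|$. By (3.5), both $\mathcal I(\Sigma)$ and $\mathcal I(\sigma)$ are at most $C|h|$.

Let $h\to0$ and then $\varepsilon\to0$. We find $\sigma(t)\in BV(B_{1/4})$ and $\int_{B_{1/4}}U_0(x,0)\,|D\sigma|\le C$. Since $\sum_{j\ge2}r_j^{1-d}\mathbf 1_{B_{r_j}}\le CU_0(\cdot,0)$ on $B_{1/4}$, Poincaré's inequality gives (3.6).

It follows that $\sum_j|b_{j+1}-b_j|\le C$. By continuity this also holds for $\eta=0$. Hence $\lim_jb_j(\eta,t)$ exists for all $\eta\in[0,\bar\eta]$ and all $t$.

**Step 3. Slip of one sign.** *Let $R\le1/2$ and $m\ge0$. Suppose that $w$ has one sign on $[t_1,t_2]\times B_R$, and that $\Sigma(t_1)$ has modulus $C_1\omega_{m-1}$ on $B_R$. Then $\sigma(t)$ and $\Sigma(t)$ have modulus $C\omega_m$ on $B_{R/16}$ for $t\in[t_1,t_2]$. The constant $C$ depends on $R$, $m$, $C_1$ and the data, but not on $\eta$.*

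Say $w\ge0$. Take a cutoff $\chi$ supported in $B_{3R/8}$ and equal to one on $B_{R/4}$. The function $\rho=g-\sigma$ satisfies $\rho\ge0$, $\rho\,\chi w=0$ and
$$\rho-\Lambda(\eta\chi w)=g-\Sigma-\eta\psi,\qquad\psi=\varphi-\Lambda((1-\chi)w).$$
The function $\psi$ is uniformly Lipschitz on $B_{R/5}$. It is bounded in $L^1(B_R)$ by Step 1 and the commutator bound.

For $x_0\in B_{R/8}$ and $r<R/200$, let $\Phi$ be the functional of Section 2, translated to the ball $B_{R/2}(x_0)$. Lemma 2.4 gives $\Phi(-\psi)\le Cr^{1/2}$. It also gives
$$\Phi(g-\Sigma(t_1))\le C\omega_{m-1}(r)+Cr^{1/2}\int_r^1\omega_{m-1}(s)\,s^{-3/2}ds\le C\omega_m(r).$$
For each $t$ and a.e. $x_0$, Lemma 2.5 and sublinearity yield
$$\Phi(g-\sigma(t))\le\Phi(g-\Sigma(t))+C\eta r^{1/2}.$$
By Fubini's theorem and (3.5), we conclude that $\Phi(f)\le C\omega_m(r)$ for a.e. $x_0$, where $f$ is either $g-\Sigma(t)$ or $g-\sigma(t)$.

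Put $f_r=k_r*f$. Since $\mathcal K_r$ contains the translates of $k_r$ described above, we have for a.e. $x\in B_{R/8}$
$$f(x)\le f_r(x')+C\omega_m(r)\qquad\text{whenever }2r\le|x-x'|\le8r .$$
Let $a\in B_{R/12}$ and $|a'-a|=4r$. Averaging the last inequality around $a'$ gives $f_r(a')\le f_r(a)+C\omega_m(r)$. Using it again with $x'=a'$ gives $f\le f_r(a)+2C\omega_m(r)$ a.e. in $B_r(a)$. The function $f-f_r(a)$ has mean zero for the weight $k_r(\cdot-a)$. Hence
$$r^{-d}\int_{B_{r/2}(a)}|f-f_r(a)|\le C\omega_m(r).$$
Summing over dyadic radii, as in the Campanato–Spanne criterion [15], proves the assertion.

The next three steps show that the slip does have one sign locally in space and time.

**Step 4. The slip velocity at small scales.** Set
$$L^\pm(r)=\frac{P_rw^\pm(0)}r=c_d\int\frac{w^\pm(\xi)\,d\xi}{(|\xi|^2+r^2)^{(d+1)/2}} .$$
By (3.3) and Lemma 2.1(i),
$$w^\pm\le Cr\,(1+L^\pm(r))\quad\text{in }B_{2r},\qquad r\le1/4.\tag{3.8}$$
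We claim that for $j_0\ge2$ and $c>0$ there is $A=A(j_0,c)$ such that, for every $(\eta,t)$ and every $n\ge j_0$,
$$b_j\ge-1+c\ \text{ for }j_0\le j<n\quad\Longrightarrow\quad L^-(r_n)\le A.\tag{3.9}$$

Let $\alpha_j$ be the proportion of $B_{r_j}$ on which $w<0$. On that set $b_j-\sigma=b_j+g\ge c-Cr_j$. So (3.6) gives $\sum_{j_0\le j<n}\alpha_j\le C/c$. For $j_0\le j\le n$, a dyadic decomposition and (3.8) give
$$L^-(r_j)\le C(j_0)+C\sum_{j_0\le i<j}r_i^{-d-1}\int_{B_{r_i}}w^-\le C(j_0)+C\sum_{j_0\le i<j}\alpha_i\big(1+L^-(r_i)\big).$$
The discrete Gronwall inequality proves (3.9).

**Step 5. A barrier.** Fix $0\le\zeta\in C_c^\infty$ with $\zeta=0$ on $B_{1/2}$ and $\zeta=1$ on $B_2\setminus B_1$. Let $\chi_r$ be a cutoff supported in $B_{2r}$ and equal to one on $B_{3r/2}$. Let $r\le1/4$ be such that $g\ge3/4$ on $B_r$, and suppose that $L^-(r)\le A$ on a time interval $[\tau,t_2]$. With the constant $C$ of (3.8), put
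$$e=\chi_rw^--C(1+A)\,r\,\zeta(\cdot/r),\qquad E(t)=\int_\tau^te .$$
Then $e=w^-$ in $B_{r/2}$, and $\{e>0\}\subset B_r\cap\{w<0\}$. In $B_r$ we have $|\Lambda e-\Lambda w^-|\le C(1+A)$. By (3.3) and (2.1), there are $c_1=c_1(d)>0$ and $A_1=A_1(A)$, independent of $r$, such that in $B_r$
$$\Lambda e\le A_1,\qquad\dot\Sigma\ge c_1L^+(r)-A_1+\Lambda e\quad\text{on }\{w\le0\}.\tag{3.10}$$

Assume that $A_1(t_2-\tau)\le1/4$. Assume also that $\eta$ is so small, depending on $r$, that $\eta c_1L^+(r)\le1$. Let $c:[\tau,t_2]\to[0,1/4]$ be Lipschitz, with
$$\dot c\le c_1L^+(r)-A_1,\qquad g+\Sigma(\tau)\ge c(\tau)\ \text{ in }B_r .$$
We prove two assertions.

(B1) If $\min c\ge A_1\eta$, then $w\ge0$ on $[\tau,t_2]\times B_{r/2}$.

(B2) In all cases, $\int k_{r_j}(g+\Sigma(t))\ge c(t)-C_jA_1\eta$ for $t\in[\tau,t_2]$ and $r_j\le r/2$.

Let $\rho=g+\Sigma$. Where $w>0$ and $\rho\le1/2$, we have $\eta\dot\rho=2g-\rho\ge1$. Together with (3.10), this shows that $\dot\rho\ge\dot c+\Lambda e$ wherever $\rho\le1/2$. Since $c+\Lambda E\le1/2$, it follows that
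$$\rho\ge c+\Lambda E\quad\text{in }B_r.\tag{3.11}$$

Put $Y=E+\eta e$ and $\beta=(A_1\eta-\min c)^+$. On $\{e>0\}$ we have $\rho+\eta\dot\rho=g+\sigma=0$. Thus (3.10) and (3.11) give $\Lambda Y\le\beta$ there.

Fix $0\le\Psi\in C_c^\infty(\mathbb R^d)$ with $\Lambda\Psi\ge1$ on $B_1$. Let $a$ be the essential supremum of $(Y-\beta\Psi)^+$ over all $x$ and all $t\in[\tau,t_2]$. From $E+\eta\dot E=Y$ and $E(\tau)=0$ we get
$$E\le\kappa a+\beta\Psi,\qquad \kappa=1-\exp(-(t_2-\tau)/\eta)<1 .$$
On $\{Y-\beta\Psi>\kappa a\}$ we therefore have $e>0$, and so $\Lambda(Y-\beta\Psi)\le0$. The maximum principle gives $a\le\kappa a$. Hence $Y\le\beta\Psi$ and $E\le\beta\Psi$.

If $\beta=0$, then $\eta w^-\le Y\le0$ in $B_{r/2}$, which is (B1). For (B2), integrate (3.11) against $k_{r_j}$. In $B_{r/2}$ we have $0\le E\le\beta\Psi$. Outside $B_{r/2}$ we have $E\le\beta\Psi$ and $\Lambda k_{r_j}\le0$. So $\int E\,\Lambda k_{r_j}\ge-C_j\beta$.

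**Step 6. Separation of the two signs.** Fix $\eta_*\in[0,\bar\eta]$. Call a time $t$ *good* if, for some $m$, $R$ and $C$, the functions $\sigma^\eta(s)$ and $\Sigma^\eta(s)$ have modulus $C\omega_m$ on $B_R$ for all $s\le t$ and all $\eta>0$ near $\eta_*$. Let $t_*$ be the supremum of the good times, with $t_*=0$ if there are none. Call $\tau$ a *starting time* if $\tau=0$ or $\tau<t_*$. At a starting time, $\Sigma^\eta(\tau)$ has a modulus $C\omega_m$ near $0$, uniformly for $\eta$ near $\eta_*$.

We shall find a starting time $\tau$, a number $t_2>t_*$ and a ball around $0$ on which $w^\eta$ has one sign during $[\tau,t_2]\cap[0,T]$, for all $\eta>0$ near $\eta_*$. By Step 3, the time $\min(t_2,T)$ is then good. This forces $T$ to be good.

By symmetry we may assume $\lim_jb_j(\eta_*,t_*)\ge0$. Fix $j_0\ge2$ such that $g\ge3/4$ on $B_{r_{j_0}}$ and
$$b_j(\eta_*,t_*)\ge-1/4\qquad\text{for }j\ge j_0.\tag{3.12}$$

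*Case 1: $\eta_*=0$.* We first show that there are $c_2\in(0,1/2]$, $j_1\ge j_0$ and a starting time $t'$ such that
$$b_j(0,t)\ge-1+c_2\qquad\text{for }j\ge j_1,\ t\in[t',t_*].\tag{3.13}$$
If $t_*=0$, this follows from (3.12). Otherwise let $I=[t_*-\delta,t_*]$, where $\delta>0$ will be small in terms of $A=A(j_0,1/4)$ and the data. If $b_j(0,\cdot)>-1/2$ on $I$ for all $j\ge j_0$, we are done.

If not, let $n\ge j_0$ be the least index such that $b_n(0,t_1)\le-1/2$ for some $t_1\in I$, and put $r=r_n$. For small $\eta$, (3.9) gives $L^-(r)\le A$ on $I$. By (3.12), there is $t'\in(t_1,t_*)$ with $b_n(0,t')\ge-1/3$. Since $|\Lambda k_r|\le CP_r/r$, we have for small $\eta$
$$\frac17\le\int k_r\big(\Sigma(t')-\Sigma(t_1)\big)\le C\int_{t_1}^{t'}\big(1+A+L^+(r)\big)dt .$$
For small $\delta$ this gives $\int_{t_1}^{t'}c_1L^+(r)\,dt\ge c_3$, with $c_3\in(0,1/4]$ independent of $\delta$, $n$ and $\eta$. We also require $A_1\delta\le c_3/2$.

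Choose a function $\lambda$ with $0\le\lambda\le c_1L^+(r)\mathbf 1_{[t_1,t']}$ and integral $c_3$, and put $Q(t)=\int_{t_1}^t(\lambda-A_1)$. Then $Q\ge c_3/2$ on $[t',t_*]$. Hence the minimum of $Q$ on $[t_1,t_*]$ is attained at some $\tau<t'$, and $Q(\tau)\le0$. On $[\tau,t_*]$, the function $c=Q-Q(\tau)$ satisfies the hypotheses of Step 5, and $c\ge c_3/2$ on $[t',t_*]$. Apply (B2) and let $\eta\to0$. Since $\int k_{r_j}g\to1$, we obtain (3.13) with $c_2=c_3/4$.

Now take $A=A(j_1,c_2/2)$ and the corresponding $A_1$. Choose a new starting time $\tau\ge t'$ with $A_1(t_*-\tau)\le c_2/8$. The functions $\Sigma^\eta(\tau)$ are equicontinuous near $0$, and their means converge to $b_j(0,\tau)$. By (3.13), there is $n\ge j_1$ such that $g+\Sigma^\eta(\tau)\ge c_2/2$ on $B_{r_n}$ for all small $\eta$.

By (3.9) and the continuity of $b_{j_1},\dots,b_{n-1}$, there is $t_2>t_*$ such that $A_1(t_2-\tau)\le c_2/4$ and $L^-(r_n)\le A$ on $[\tau,t_2]\cap[0,T]$ for small $\eta$. Apply (B1) with $c(t)=c_2/2-A_1(t-\tau)$. It gives $w\ge0$ in $B_{r_n/2}$ on this time interval, as required.

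*Case 2: $\eta_*>0$.* In $B_r$ we write $\sigma=D_r-\eta\Lambda(\chi_rw)$, where
$$D_r=\Sigma+\eta\varphi-\eta\Lambda((1-\chi_r)w).$$
Put $a_r^\pm=r^{-1}\|w^\pm\|_{L^\infty(B_{2r})}$ and $C_2=\|\Lambda\zeta\|_{L^\infty}$. At any fixed time,
$$g+D_r\ge C_2\eta\,a_r^-\ \text{ in }B_r\quad\Longrightarrow\quad w\ge0\ \text{ in }B_{r/2}.\tag{3.14}$$
Indeed, let $e=\chi_rw^--a_r^-r\zeta(\cdot/r)$. On $\{e>0\}$ we have $-g=\sigma\ge D_r+\eta\Lambda e-C_2\eta a_r^-$. So $\Lambda e\le0$ there, and $e\le0$. The symmetric statement holds for the other sign.

Let $w_*=w^{\eta_*}(t_*)$. By (3.12) and (3.9), $\int Gw_*^-<\infty$. There are two possibilities.

Suppose that $\int Gw_*^+=\infty$. In $B_r$ we have
$$-\Lambda((1-\chi_r)w)\ge c\int_{|\xi|>2r}Gw^+-CL^-(r),$$
while $a_r^-\le C(1+L^-(r))$ by (3.8). For a small fixed $r$, the hypothesis of (3.14) thus holds for all $(\eta,t)$ near $(\eta_*,t_*)$, by $(\mathcal H_3)$.

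Suppose instead that $\int G|w_*|<\infty$. By dominated convergence, the oscillation of $\Lambda((1-\chi_r)w_*)$ on $B_r$ tends to zero with $r$. Since $|\dot\Sigma|\le2g/\eta$, comparison with a starting time close to $t_*$ shows that $\Sigma^\eta(t)$ has arbitrarily small oscillation on small balls, for $(\eta,t)$ near $(\eta_*,t_*)$. Lemma 2.1(i) gives $w^\pm\le P_{\varepsilon r}|w|+C\varepsilon r$ in $B_{2r}$, and
$$r^{-1}\sup_{B_{2r}}P_{\varepsilon r}|w_*|\le C_\varepsilon\int_{B_{4r}}G|w_*|+C\varepsilon\int G|w_*| .$$
Choose first $\varepsilon$ and then $r$ small. For all $(\eta,t)$ near $(\eta_*,t_*)$ we then have $C_2\eta a_r^\pm\le1/4$ and $\operatorname{osc}_{B_r}D_r\le1/4$.

The mean $\int k_rD_r=\int k_r\sigma+\eta\int\chi_rw\,\Lambda k_r$ is continuous in $(\eta,t)$. So, in a smaller neighbourhood of $(\eta_*,t_*)$, the function $D_r$ stays within $1/2$ of one constant. If that constant is nonnegative, (3.14) gives $w\ge0$ in $B_{r/2}$. Otherwise its symmetric version gives $w\le0$. This completes Step 6.

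**Step 7. Conclusion.** The time $T$ is good for every $\eta_*\in[0,\bar\eta]$. By compactness, the same $m$, $R$ and $C$ serve for all $\eta\in(0,\bar\eta]$. The bound passes to $\eta=0$ by $(\mathcal H_3)$. Equicontinuity in $x$ and weak continuity in $(\eta,t)$ give joint continuity. This proves (a).

Fix $\eta_*$. The function $\sigma^{\eta_*}(\cdot,0)$ is continuous, so its number $m$ of reversals is finite. Divide $[0,T]$ into $m+1$ closed intervals, on each of which this function omits one of the values $\pm g(0)$. By continuity, $\sigma^\eta(t,x)$ omits the same threshold for $x$ near $0$ and $\eta$ near $\eta_*$. Hence $w^\eta$ has one sign near $0$ on each interval. Starting from the Lipschitz function $\Sigma_0$, apply Step 3 successively on the $m+1$ intervals. If $\eta_*=0$, let $\eta\to0$. This proves (b). ∎

## 4. Application to the quasistatic frictional contact problem

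For $\eta>0$, problem (1.1) has a unique Lipschitz solution $u^\eta$ by [1, Theorem 3.1], applied with $A=\eta I$ and $B=I$. For $\eta=0$ it has a unique Lipschitz solution by [11], and $\|\dot u^0\|\le L$, where $L$ is the Lipschitz constant of $f$. We write $z^\eta=u^\eta+\eta\dot u^\eta$.

**Proposition 4.1.** *Assume $(\mathcal F_1)$–$(\mathcal F_3)$ and let $\bar\eta>0$. In suitable coordinates centred at any point of $\gamma$, the tractions $\sigma^\eta=-\partial_\nu z^\eta$ and $\Sigma^\eta=-\partial_\nu u^\eta$ solve a system (3.1) that satisfies $(\mathcal H_1)$–$(\mathcal H_3)$.*

*Proof.* For $\eta>0$, (1.1) says that $z$ is the projection of $u$ onto $C(t)$. It is therefore an ordinary differential equation (compare [8]), and $u$ is $C^1$ in time. The distance $D=\|u-z\|$ satisfies $D(0)=0$ and
$$\tfrac12\tfrac d{dt}D^2=\langle u-z,\dot u-\dot f\rangle\le-D^2/\eta+LD .$$
Thus $D\le L\eta$, that is, $\|\dot u^\eta\|\le L$. Monotonicity of the normal cone gives $\langle z^\eta-z^{\eta'},\dot u^\eta-\dot u^{\eta'}\rangle\le0$. Hence
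$$\|u^\eta(t)-u^{\eta'}(t)\|^2\le4L^2T\,|\eta-\eta'|\qquad(\eta,\eta'\ge0).$$
It follows that $u^\eta(t)$ and its projection $z^\eta(t)$ are continuous in $(\eta,t)$. So is $\dot u^\eta=(z^\eta-u^\eta)/\eta$ for $\eta>0$.

Inclusion (1.1) is equivalent to $f-z\in\partial J(\dot u)$. This gives $-\Delta z=f_0$ in $\Omega$ and $\sigma\in g\,\mathrm{Sign}(\dot u)$ on $\Gamma_3$. The condition $u_0\in C(0)$ gives $-\Delta u_0=f_0(0)$ and $|\Sigma_0|\le g$. Therefore
$$-\Delta\dot u(t)=\frac1\eta\int_0^te^{-(t-s)/\eta}\dot f_0(s)\,ds,$$
and the right side is bounded in $W^{1,\infty}$ near $\gamma$, uniformly in $\eta$ and $t$.

After a rigid motion and a dilation, $\Omega$ coincides with $\{y>0\}$ in $\{|X|<5\}$, and $B_5\subset\gamma$. For a smooth arc we use a conformal map, which is smooth up to the boundary. These changes multiply $g$, the tractions and $f_0$ by smooth positive factors.

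Let $w=\chi\,\dot u(\cdot,0)$, where $\chi\in C_c^\infty(B_4)$ equals one on $B_3$. The function $\dot u-P_yw$ is locally bounded in $H^1$, has a uniformly Lipschitz Laplacian, and vanishes on $B_3\times\{0\}$. By Schauder estimates, $\varphi=\partial_y(\dot u-P_yw)|_{y=0}$ is uniformly Lipschitz on $B_2$. Since $\dot\Sigma=\partial_y\dot u=\varphi-\Lambda w$, system (3.1) and $(\mathcal H_1)$–$(\mathcal H_3)$ follow. ∎

**Corollary 4.2.** *Assume $(\mathcal F_1)$–$(\mathcal F_3)$. Let $S\subset\gamma$ be compact and let $\bar\eta>0$.*

(i) *There are a neighbourhood $U$ of $S$ in $\overline\Omega$, a constant $C$ and an integer $m$ such that $\nabla u^\eta(t)$ and $\nabla z^\eta(t)$ have modulus $C\omega_m$ on $U$, for all $t\in[0,T]$ and $\eta\in[0,\bar\eta]$. Moreover $\sigma^\eta\to\sigma^0$ uniformly on $[0,T]\times S$ as $\eta\to0$.*

(ii) *Slips of opposite sign are uniformly separated. There is $\delta>0$ such that, for $\eta\in[0,\bar\eta]$ and $x,x'\in S$,*
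$$\sigma^\eta(t,x)=g(x),\quad\sigma^\eta(t',x')=-g(x')\quad\Longrightarrow\quad|t-t'|+|x-x'|\ge\delta .$$

(iii) *Fix $\eta\ge0$ and $x_0\in\gamma$, and let $m$ be the number of reversals at $x_0$. Then $m$ is finite, and near $x_0$ the functions $\nabla u^\eta(t)$ and $\nabla z^\eta(t)$ have modulus $C\omega_m$, uniformly in $t$. If there is no reversal at $x_0$, they are $C^{0,1/2}$ near $x_0$.*

*Proof.* Proposition 4.1, Theorem 3.1 and a finite covering give the stated moduli for $\sigma^\eta$ and $\Sigma^\eta$. They also give the uniform continuity of $\sigma$ on $[0,\bar\eta]\times[0,T]\times S$. This implies (ii) and the convergence in (i).

It remains to pass from the traction to the gradient. In local coordinates, subtract from $z$ the Neumann potential of $\chi\sigma$, where $\chi$ is a cutoff. The difference has a Lipschitz Laplacian and locally zero Neumann data, so it is locally bounded in $C^2$ by reflection. The gradient of the potential consists of the Poisson extensions of $\chi\sigma$ and of its Riesz transforms. These operations preserve the modulus $\omega_m$, because
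$$\int_0^r\frac{\omega_m(s)}s\,ds+r\int_r^1\frac{\omega_m(s)}{s^2}\,ds\le C\omega_m(r).$$
The same argument applies to $u$ and $\Sigma$. ∎

**Example 4.3.** The exponent $1/2$ cannot be raised, for any $d\ge1$ or $\eta\ge0$. Let $\Omega=\{|X|<3,\ y>0\}$. Let $\Gamma_1$ be the curved part of its boundary, $\Gamma_3=\gamma=B_{1/2}$, and $\Gamma_2$ the rest. Take $g=1$ and $T=1$. Let $\chi$ be a cutoff supported in $\{|X|<2\}$ and equal to one on $\{|X|\le1\}$. Put
$$u=\chi\,\big(y+a(t)\operatorname{Re}(x_1+iy)^{3/2}\big),\qquad a+\eta\dot a=t,\quad a(0)=0 .$$
Then $z=\chi\,(y+t\operatorname{Re}(x_1+iy)^{3/2})$. The loads $f_0=-\Delta z$ and $f_2=\partial_\nu z$ are affine in time, and $f_0$ vanishes near $\gamma$. On $\gamma$,
$$\dot u=\dot a\,(x_1^+)^{3/2}\ge0,\qquad\sigma=1-\tfrac32\,t\,(x_1^-)^{1/2}\in(-1,1].$$
So $u$ solves (1.1), assumptions $(\mathcal F_1)$–$(\mathcal F_3)$ hold, and there is no reversal. For $t>0$ the traction is $C^{0,1/2}$ and no better.

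**Remark 4.4.** The logarithms enter only in Step 3, when it is restarted from data of critical regularity. A logarithmic loss at this exponent does occur in the static problem [13, Remark 3.11]. We do not examine here whether the power $m$ in Corollary 4.2(iii) is attained. The constants in Corollary 4.2 come from a compactness argument and are not explicit. The proof uses a scalar unknown and constant material coefficients. It does not cover the Lamé system, curved contact surfaces when $d\ge2$, or the edge of $\Gamma_3$.

## References

[1] S. Adly and T. Haddad, *An implicit sweeping process approach to quasistatic evolution variational inequalities*, SIAM J. Math. Anal. 50 (2018), 761–778; arXiv:1805.04279.

[2] M. Allen, E. Lindgren and A. Petrosyan, *The two-phase fractional obstacle problem*, SIAM J. Math. Anal. 47 (2015), 1879–1905; arXiv:1212.1492.

[3] I. Athanasopoulos and L. A. Caffarelli, *Optimal regularity of lower dimensional obstacle problems*, Zap. Nauchn. Sem. POMI 310 (2004), 49–66.

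[4] H. Brezis, *Problèmes unilatéraux*, J. Math. Pures Appl. 51 (1972), 1–168.

[5] K. Burdzy and W. S. Kendall, *Efficient Markovian couplings: examples and counterexamples*, Ann. Appl. Probab. 10 (2000), 362–409.

[6] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics*, Springer, Berlin, 1976.

[7] W. M. Feldman, I. C. Kim and N. Požár, *An obstacle approach to rate independent droplet evolution*, arXiv:2410.06931.

[8] A. Jourani and E. Vilches, *A differential equation approach to implicit sweeping processes*, J. Differential Equations 266 (2019), 5168–5184.

[9] A. Kiselev and F. Nazarov, *A variation on a theme of Caffarelli and Vasseur*, Zap. Nauchn. Sem. POMI 370 (2009), 58–72.

[10] D. Knees, *On global spatial regularity and convergence rates for time-dependent elasto-plasticity*, Math. Models Methods Appl. Sci. 20 (2010), 1823–1858.

[11] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations 26 (1977), 347–374.

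[12] F. Rindler, S. Schwarzacher and E. Süli, *Regularity and approximation of strong solutions to rate-independent systems*, Math. Models Methods Appl. Sci. 27 (2017), 2511–2556; arXiv:1702.01427.

[13] A. Rüland and W. Shi, *Optimal regularity for the thin obstacle problem with $C^{0,\alpha}$ coefficients*, Calc. Var. Partial Differential Equations 56 (2017); arXiv:1610.07961.

[14] M. Sofonea and A. Matei, *Variational Inequalities with Applications. A Study of Antiplane Frictional Contact Problems*, Springer, New York, 2009.

[15] S. Spanne, *Some function spaces defined using the mean oscillation over cubes*, Ann. Scuola Norm. Sup. Pisa 19 (1965), 593–608.
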